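\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\title{A pathwise proof of the recursive algorithm for selling at the
ultimate maximum in regime-switching models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two theorems of Liu and Privault on the recursive
computation of the value and gain functions for selling at the ultimate maximum,
after correcting a misprint in the second one. The horizon is finite, and the asset
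is a geometric Brownian motion modulated by an independent, observable,
time-homogeneous finite Markov chain, with drifts of arbitrary signs. The recursion
for the gain function is shown to compute exactly an expected maximum up to a random
time. Both limits then follow from the uniform continuity of one sample path.
\end{abstract}

\noindent{\bf Key words:} Optimal stopping; ultimate maximum; regime switching;
backward induction; random horizon.

\noindent{\em Mathematics Subject Classification:} 60G40; 60J28; 91G60.

\section{Introduction}

Optimal prediction of the ultimate maximum goes back to Graversen, Peskir and
Shiryaev \cite{GPS} for Brownian motion. Du Toit and Peskir \cite{DP} found the
selling time $\tau\le T$ that minimizes the expected ratio
$\E[\max_{s\le T}Y_s/Y_\tau]$ for a geometric Brownian motion $Y$, and Liu and
Privault \cite{LP1} took up the same question in the model
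\begin{equation}\label{model}
dY_t=\mu(\beta_t)Y_t\,dt+\sigma(\beta_t)Y_t\,dB_t .
\end{equation}
Here $\beta$ is a right-continuous, time-homogeneous Markov chain on
$\M=\{1,\dots,m\}$ with generator $Q=[q_{i,j}]$, the process $B$ is a standard
Brownian motion independent of $\beta$, and $\mu:\M\to\mathbb R$ and
$\sigma:\M\to(0,\infty)$ are arbitrary. These assumptions and a horizon
$T\in(0,\infty)$ are fixed throughout.

Write $\hat Y_{t,s}:=\max_{t\le r\le s}Y_r$. For $t\in[0,T]$, $a\ge1$ and $j\in\M$,
the value function and the gain function of the problem are
\begin{align}
V(t,a,j)&:=\inf_{t\le\tau\le T}
\E\left[\frac{(aY_t)\vee\hat Y_{t,T}}{Y_\tau}\;\Big|\;\beta_t=j\right],\label{V}\\
G(t,a,j)&:=\E\left[a\vee\frac{\hat Y_{t,T}}{Y_t}\;\Big|\;\beta_t=j\right].\label{G}
\end{align}
In a problem started at time $t$, stopping times refer to the filtration
$\F^t_s:=\sigma(B_r-B_t,\beta_r:t\le r\le s)$, and we let $\F_s:=\F^0_s$.

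Since the optimal selling region is $\{V=G\}$, cf.\ \cite{LP1}, one needs to compute
both functions. In \cite{LP2}, Liu and Privault gave a backward recursion for each of
them and proved its convergence; theirs is the only proof known to us. For $V$, they
appeal to the general theory \cite{PS} for continuity in time and for the existence
of optimal stopping times, and they treat the upper and lower limits separately,
moving between initial times with the semigroup of the chain. For $G$, they change
measure on the whole horizon, derive an integral equation, prove uniform continuity
in time, and propagate a one-step error through the recursion.

In this paper we prove both theorems without these steps. Once every problem is
started at time zero, the exact and approximate quantities become expectations of one
continuous random field, evaluated at nearby times. For $V$, the nearby time is
obtained by rounding. For $G$, the main observation is that a step of the recursion
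follows the true process for one mesh length or until the regime changes, whichever
comes first. The recursion is therefore exact, except that its clock loses at most
one mesh length per regime change. Apart from elementary facts, we use only the strong
Markov property of $(B,\beta)$, Doob's $L^2$ inequality, and the joint density of a
drifted Brownian motion and its maximum.

Several of the ingredients are borrowed. The shift to time zero is used for the
continuity of $V$ in Lemma~4.5 of \cite{LP1}. Rounding of stopping times is standard,
see \cite{LP2} or Lemma~1.2 of \cite{H}, and the telescoping sum in Section~\ref{s3}
is the classical martingale argument for backward induction, cf.\ Chapter~I of
\cite{PS}. Conditioning on the first regime change is used by Yao, Zhang and Zhou
\cite{YZZ} and in \cite{LP2}. The idea of a recursion that is exact for a random
maturity is due to Carr \cite{C}, and was applied to running maxima by Kuznetsov,
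Kyprianou, Pardo and van Schaik \cite{KKPS}, with exponential time steps. To our
knowledge, it had not been noticed that the scheme of \cite{LP2} is of this type.

\section{Main results}\label{s2}

For $n\ge1$ we set $\delta=\delta_n:=T/n$ and $t_k:=k\delta$, $k=0,\dots,n$, and we
denote by $\lceil t\rceil_n$ the first grid point in $[t,T]$. We abbreviate
$S_s:=\hat Y_{0,s}$, and write $\PP_j$ and $\E_j$ for the model started from
$\beta_0=j$ and $Y_0=1$. As usual, conditioning on $S_t/Y_t=a$ and $\beta_t=j$ means
that the model is started at time $t$ in regime $j$, with
$S_s=(aY_t)\vee\hat Y_{t,s}$ for $s\ge t$.

Both errors will be controlled by the same sequence. Let $N$ be the number of jumps
of $\beta$ in $[0,T]$, let
\[
\omega(\eta):=\sup\left\{\left|\frac{S_h}{Y_s}-\frac{S_{h'}}{Y_{s'}}\right| \ :\
h,h',s,s'\in[0,T],\ |h-h'|\le\eta,\ |s-s'|\le\eta\right\},
\]
and put
\begin{equation}\label{eps}
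\varepsilon_n:=\max_{j\in\M}\E_j\big[\omega\big((N+1)\delta_n\big)\big].
\end{equation}
Dominated convergence gives $\varepsilon_n\to0$, see Lemma~\ref{dom} below. The first
result is Theorem~2.1 of \cite{LP2}, with an error bound added.

\begin{theorem}\label{thmV}
Let $V_n(T,a,j):=a$ and
\begin{equation}\label{Vn}
V_n(t_k,a,j):=\inf_{\tau}\E\left[\frac{S_T}{Y_\tau}\;\Big|\;
\frac{S_{t_k}}{Y_{t_k}}=a,\ \beta_{t_k}=j\right],\qquad k=0,\dots,n-1,
\end{equation}
where $\tau$ ranges over the stopping times with values in $\{t_{k+1},\dots,t_n\}$.

\noindent$(i)$ For all $t\in[0,T]$, $a\ge1$ and $j\in\M$,
\[
|V(t,a,j)-V_n(\lceil t\rceil_n,a,j)|\le a\,\varepsilon_n .
\]
In particular, $V_n(\lceil t\rceil_n,a,j)\to V(t,a,j)$ as $n\to\infty$.

\noindent$(ii)$ For $k=1,\dots,n$, $a\ge1$ and $j\in\M$,
\begin{equation}\label{recV}
V_n(t_{k-1},a,j)=\E\left[(G\wedge V_n)\Big(t_k,\frac{S_{t_k}}{Y_{t_k}},\beta_{t_k}\Big)
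\;\Big|\;\frac{S_{t_{k-1}}}{Y_{t_{k-1}}}=a,\ \beta_{t_{k-1}}=j\right].
\end{equation}
\end{theorem}

The recursion for $G$ involves $u(j):=\mu(j)/\sigma(j)-\sigma(j)/2$ and
\[
\varphi_r(x,y):=\sqrt{\frac2\pi}\,\frac{2y-x}{r^{3/2}}\,e^{-(2y-x)^2/(2r)},
\qquad r>0,\quad y\ge0,\quad x\le y .
\]
Recall, e.g.\ from Theorem~7.2.1 of \cite{S}, that for $u\in\mathbb R$ the pair
$\big(B_r+ur,\max_{s\le r}(B_s+us)\big)$ has the density
\begin{equation}\label{dens}
e^{ux-u^2r/2}\varphi_r(x,y),\qquad y\ge0,\quad x\le y .
\end{equation}
The second result is Theorem~2.2 of \cite{LP2}, again with an error bound.

\begin{theorem}\label{thmG}
Let $G_n(T,a,j):=a$ and, for $k=n,\dots,1$,
\begin{equation}\label{recG}
G_n(t_{k-1},a,j):=e^{q_{j,j}\delta}I(\delta,j)
+\sum_{i\ne j}q_{j,i}\int_0^\delta e^{q_{j,j}r}I(r,i)\,dr,
\end{equation}
where, for the given $k$, $a$ and $j$,
\[
I(r,i):=\int_0^\infty\!\!\int_{-\infty}^y e^{(u(j)+\sigma(j))x-u(j)^2r/2}\,
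G_n\big(t_k,e^{(\log a)\vee(\sigma(j)y)-\sigma(j)x},i\big)\,\varphi_r(x,y)\,dx\,dy .
\]
Then for all $t\in[0,T]$, $a\ge1$ and $j\in\M$,
\[
0\le G(t,a,j)-G_n(\lceil t\rceil_n,a,j)\le\varepsilon_n .
\]
In particular, $G_n(\lceil t\rceil_n,a,j)\to G(t,a,j)$ uniformly in $(t,a,j)$.
\end{theorem}

In (2.6) of \cite{LP2}, the second argument of $G_n$ appears as
$a\vee(\sigma(j)y)-\sigma(j)x$. This is a misprint, since that number can be less than
$1$, where $G_n$ is not defined. The argument written above is the one derived in
(4.7) and (4.8) of that paper.

The two theorems are proved in Sections~\ref{s3} and \ref{s4}. Section~\ref{s5}
shows that the recursions can be chained.

\section{Proof of Theorem~\ref{thmV}}\label{s3}

We work on the canonical space of $(B,\beta)$, with $Y_0=1$, and we set
\[
R(h,s):=\frac{a\vee S_h}{Y_s},\qquad X_s:=R(s,s).
\]
Given a bounded stopping time $\rho$, let a prime mark the quantities built from the
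restarted pair $(B_{\rho+s}-B_\rho,\beta_{\rho+s})_{s\ge0}$. By the strong Markov
property, this pair has law $\PP_{\beta_\rho}$ given $\F_\rho$. Splitting the maximum
at $\rho$, we get
\begin{equation}\label{restart}
Y_{\rho+s}=Y_\rho Y'_s,\qquad a\vee S_{\rho+s}=Y_\rho\,(X_\rho\vee S'_s).
\end{equation}
Thus $X_{\rho+s}=(X_\rho\vee S'_s)/Y'_s$, and $(X,\beta)$ is a time-homogeneous Markov
process, started from $(a,j)$ under $\PP_j$. Shifting the initial time to zero in
\eqref{V}, \eqref{G} and \eqref{Vn} gives
\begin{equation}\label{shift}
\begin{gathered}
V(t,a,j)=\inf_{0\le\tau\le T-t}\E_j[R(T-t,\tau)],\qquad
G(t,a,j)=\E_j[a\vee S_{T-t}],\\
V_n(t_k,a,j)=\inf_{\tau\in\{\delta,2\delta,\dots,T-t_k\}}\E_j[R(T-t_k,\tau)],
\end{gathered}
\end{equation}
where $\tau$ is now an $(\F_s)$-stopping time, and $\tau=0$ in the last formula if
$k=n$. These expectations are finite by Lemma~\ref{dom}.

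\medskip\noindent
$(i)$ Let $h:=T-t$ and $h_n:=T-\lceil t\rceil_n$, so that $0\le h-h_n<\delta$. Since
$R(h,s)=(aS_0/Y_s)\vee(S_h/Y_s)$, we have
\[
|R(h,s)-R(h_n,s')|\le a\,\omega(\delta)
\qquad\text{for } s,s'\in[0,T],\ |s-s'|\le\delta .
\]
Every stopping time allowed for $V_n(\lceil t\rceil_n,a,j)$ is allowed for $V(t,a,j)$.
Conversely, if $\tau$ is allowed for $V(t,a,j)$, then the stopping time
$(\delta\lfloor\tau/\delta\rfloor+\delta)\wedge h_n$ is allowed for
$V_n(\lceil t\rceil_n,a,j)$ and lies within $\delta$ of $\tau$. Hence each expectation
in either infimum is within $a\,\E_j[\omega(\delta)]\le a\varepsilon_n$ of an
expectation in the other, which proves $(i)$.

\medskip\noindent
$(ii)$ Let $W$ be the function defined by the recursion \eqref{recV} from
$W(T,a,j)=a$. We show that $W=V_n$. Fix $k<n$, let $p:=n-k$, and put
\[
g_l:=G(t_{k+l},X_{l\delta},\beta_{l\delta}),\qquad
w_l:=W(t_{k+l},X_{l\delta},\beta_{l\delta}),\qquad l=0,\dots,p .
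\]
By \eqref{restart} and the definition of $W$, for $l=1,\dots,p$,
\begin{equation}\label{two}
g_l=\E_j[R(p\delta,l\delta)\mid\F_{l\delta}],\qquad
w_{l-1}=\E_j[g_l\wedge w_l\mid\F_{(l-1)\delta}],
\end{equation}
and $w_p=g_p$. In particular, all these nonnegative variables are integrable. For any
stopping time $\nu\delta$ with $\nu\in\{1,\dots,p\}$, we have
\begin{equation}\label{tele}
w_0+\sum_{l=1}^{\nu}(g_l\wedge w_l-w_{l-1})\le g_\nu .
\end{equation}
Indeed, bound $g_l\wedge w_l$ by $w_l$ for $l<\nu$ and by $g_\nu$ for $l=\nu$, and the
sum telescopes. These bounds are equalities when
$\nu=\min\{l\ge1:g_l\le w_l\}$, which is at most $p$. Since
$\{\nu\ge l\}\in\F_{(l-1)\delta}$, \eqref{two} shows that the sum in \eqref{tele} has
mean zero, while $\E_j[g_\nu]=\E_j[R(p\delta,\nu\delta)]$. Therefore the last infimum
in \eqref{shift} equals $w_0=W(t_k,a,j)$. \hfill$\square$

\medskip
It remains to check the integrability and the limit used above.

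\begin{lemma}\label{dom}
The variable $\xi:=\sup_{h,s\in[0,T]}S_h/Y_s$ is $\PP_j$-integrable for all $j\in\M$,
and $\varepsilon_n\to0$.
\end{lemma}

\begin{Proof}
Let $L_s:=\int_0^s\sigma(\beta_r)\,dB_r$, $\bar\sigma:=\max\sigma$ and
$c:=\max|\mu-\sigma^2/2|$, so that $|\log Y_s-L_s|\le cT$ on $[0,T]$. Given $\beta$,
the variable $L_T$ is centered Gaussian with variance at most $\bar\sigma^2T$. Doob's
inequality for the submartingale $e^{|L|}$ yields
\[
\E_j[\xi]\le e^{2cT}\,\E_j\Big[\sup_{s\le T}e^{2|L_s|}\Big]
\le4e^{2cT}\,\E_j\big[e^{2|L_T|}\big]<\infty .
\]
Almost surely, $N$ is finite and $(h,s)\mapsto S_h/Y_s$ is uniformly continuous on
$[0,T]^2$, so $\omega((N+1)\delta_n)\to0$. As $\omega\le\xi$, dominated convergence
applies.
\end{Proof}

\section{Proof of Theorem~\ref{thmG}}\label{s4}

We first solve the recursion \eqref{recG}. Define the stopping times
\[
\rho_0:=0,\qquad
\rho_{l+1}:=(\rho_l+\delta)\wedge\inf\{s>\rho_l:\beta_s\ne\beta_{\rho_l}\},
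\qquad l\ge0 .
\]

\begin{lemma}\label{clock}
For $p=0,\dots,n$, $a\ge1$ and $j\in\M$, we have
$G_n(T-p\delta,a,j)=\E_j[a\vee S_{\rho_p}]$.
\end{lemma}

\begin{Proof}
Call the right-hand side $H_p(a,j)$, so that $H_0(a,j)=a$. For $p\ge1$, restarting at
$\rho_1$ we have $\rho_p=\rho_1+\rho'_{p-1}$, and \eqref{restart} gives
\begin{equation}\label{step}
H_p(a,j)=\E_j\big[Y_{\rho_1}H_{p-1}(X_{\rho_1},\beta_{\rho_1})\big].
\end{equation}
The pair $(\rho_1,\beta_{\rho_1})$ is independent of $B$. It equals $(\delta,j)$ with
probability $e^{q_{j,j}\delta}$, and otherwise has the density $q_{j,i}e^{q_{j,j}r}$
at $(r,i)$, for $0<r<\delta$ and $i\ne j$. Given $(\rho_1,\beta_{\rho_1})=(r,i)$, we
have $Y_s=e^{\sigma(j)(B_s+u(j)s)}$ on $[0,r]$, hence
\[
Y_{\rho_1}=e^{\sigma(j)x},\qquad
X_{\rho_1}=e^{(\log a)\vee(\sigma(j)y)-\sigma(j)x},
\]
where $(x,y)$ has the density \eqref{dens} with $u=u(j)$. Written out with these laws,
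\eqref{step} is the recursion \eqref{recG}, and the claim follows by induction on $p$.
\end{Proof}

We can now prove the theorem. Let $h:=T-t$ and $p\delta:=T-\lceil t\rceil_n$. Each of
the $p$ steps from $\rho_0$ to $\rho_p$ has length at most $\delta$, and a shorter step
ends at a jump of $\beta$. Distinct steps end at distinct times in $[0,T]$, so at most
$N$ of them are short. Since $0\le h-p\delta<\delta$, it follows that
\[
0\le h-\rho_p\le(N+1)\delta .
\]
As $S$ is nondecreasing and $Y_0=1$, we obtain
\[
0\le(a\vee S_h)-(a\vee S_{\rho_p})\le S_h-S_{\rho_p}\le\omega\big((N+1)\delta\big).
\]
Taking expectations and using \eqref{shift} and Lemma~\ref{clock} gives
$0\le G(t,a,j)-G_n(\lceil t\rceil_n,a,j)\le\varepsilon_n$. \hfill$\square$

\section{Combining the two recursions}\label{s5}

In a computation, the function $G$ in \eqref{recV} is replaced by $G_n$. The resulting
scheme also converges, provided that its integrals are evaluated exactly; quadrature
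and simulation errors are not considered here.

\begin{corollary}
Define $\widetilde V_n$ by the recursion \eqref{recV} with $G_n$ in place of $G$,
starting from $\widetilde V_n(T,a,j)=a$. Then for all $t\in[0,T]$, $a\ge1$ and
$j\in\M$,
\[
|V(t,a,j)-\widetilde V_n(\lceil t\rceil_n,a,j)|\le(a+1)\,\varepsilon_n .
\]
\end{corollary}

\begin{Proof}
By Theorem~\ref{thmG} we have $G-\varepsilon_n\le G_n\le G$ on the grid. Minima and
expectations preserve such inequalities, so backward induction in \eqref{recV} gives
$V_n-\varepsilon_n\le\widetilde V_n\le V_n$. Now apply Theorem~\ref{thmV}$(i)$.
\end{Proof}

\end{document}
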